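\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Max}{Max}

\begin{document}

\title[Quasi-Newton convergence under finite uncertainty]{A Short Proof of Corrected Convergence Theorems for a Quasi-Newton Method in Uncertain Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we study the quasi-Newton method of Gupta, Ghosh, Tammer, Zhao and Yao for multiobjective problems with finitely many scenarios under the upper set less relation. Their global and superlinear convergence theorems are false as stated, since the method can cycle on two strongly convex quadratics. We prove both conclusions for the unchanged method under additional hypotheses on the iterates, and we show by examples that these cannot be omitted. The same proof covers a variant that keeps every scenario in the subproblem. For this variant no additional hypothesis on the iterates is needed, and accumulation points satisfy a necessary condition for weak robust efficiency even without regularity. The analysis rests on one elementary inequality, tested with three vectors. It uses neither multipliers nor continuity of the optimal value of the subproblem.
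\end{abstract}

\maketitle

\section{Introduction}

An uncertain multiobjective optimization problem asks for a decision that performs well in several objectives, whichever scenario occurs. In the minmax robustness of Ehrgott et al.\ \cite{EIS}, two decisions are compared through their sets of outcomes. This comparison is the upper set less relation of set optimization \cite{IKKST}.

For deterministic problems, Fliege et al.\ \cite{FGS} developed a Newton method, and quasi-Newton versions are analyzed in \cite{Pov,PS}. For finitely many scenarios and the \emph{lower} set less relation, Bouza et al.\ \cite{BQT} introduced partition sets and a steepest descent method. A quasi-Newton version is given in \cite{GAYZ}, and Raushan et al.\ \cite{RGAV} study convergence without regularity. Partition sets were carried over to the \emph{upper} relation by Ghosh et al.\ \cite{GKZ} and by Gupta et al.\ \cite{G}. The main result of \cite{G} has two parts. Regular accumulation points of the quasi-Newton iterates are claimed to be stationary \cite[Theorem 4.4]{G}. With good Hessian approximations, the iterates are claimed to converge to such a point superlinearly, eventually with unit steps \cite[Theorem 4.5]{G}.

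\emph{Neither part can be proved as stated, because Example \ref{ex1} refutes both.} For the lower relation, improving the selected minimal outcomes improves the whole set. For the upper relation, a scenario that was not selected may become the worst one after the step. The proof of \cite[Theorem 4.3(ii)]{G} assumes that this does not happen.

We prove the following instead, always under the local bounds on the Hessian approximations that appear in \cite[Theorem 4.5(i)]{G}.
\begin{enumerate}[(i)]
\item For the unchanged method, a regular accumulation point is stationary if it is approached by pairs of consecutive iterates. This condition follows from the descent inequality on which the proof in \cite{G} relies. If the selected scenarios also settle down and the Dennis--Mor\'e condition \cite{DM} holds, then the convergence is superlinear.
\item If all scenarios are kept in the subproblem, both conditions on the iterates become unnecessary. Every accumulation point then satisfies a necessary optimality condition, which is the stationarity of \cite{G} at regular points without ties between maximal outcomes. Under the Dennis--Mor\'e condition, convergence to a regular accumulation point is superlinear, with or without ties.
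\end{enumerate}

The proof writes down the first-order condition of the direction subproblem and tests it with three vectors. The negative of the current direction gives descent, a fixed vector gives stationarity, and the next direction gives the rate. The closest short analysis known to us is that of Chen et al.\ \cite{CJTY} for deterministic, strongly convex problems with exact Hessians; see \cite{CY} for recent quasi-Newton results. That analysis also rests on one inequality, but it obtains a multiplier from the minimax theorem and needs a separate proof that the iterates converge. Here convergence and its rate come from the same estimate. We also need no multipliers, matrix inverses or continuity theorem for the optimal value, all of which are used in \cite{G}.

Several ingredients are borrowed. Testing one optimality condition with the solution of another problem is a standard device for proximal Newton methods \cite{LSS}. The unit-step test and the summation of contracting steps follow \cite{FGS}, and the merit function is that of \cite{BQT,G}. Keeping all scenarios, each with an offset, is classical in minimax optimization and goes back at least to Pshenichnyi's linearization method. See Polak et al.\ \cite{PMH} for second-order models, and \cite{KMAG} for the objective-wise worst case.

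The article is arranged as follows. Section \ref{s2} fixes the notation, and Section \ref{s3} discusses stationarity and regularity. Section \ref{s4} contains the method and the proofs. Section \ref{s5} gives the counterexamples, and Section \ref{s6} concludes.

\section{Notation and Preliminaries}\label{s2}

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone and let $e\in\operatorname{int}K$. We write $y\preceq z$ if $z-y\in K$, and $y\prec z$ if $z-y\in\operatorname{int}K$. The uncertainty set is $U=\{\xi_1,\dots,\xi_N\}$, and $[N]:=\{1,\dots,N\}$. The functions $f_i:=F(\cdot,\xi_i):\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, and
\[
F_U(x):=\{f_i(x):i\in[N]\}.
\]

\begin{definition}
A point $\bar x$ is \emph{weakly robust efficient} if no $x$ satisfies $F_U(x)\subseteq F_U(\bar x)-\operatorname{int}K$. It is \emph{locally} so if no $x$ near $\bar x$ does.
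\end{definition}

\begin{definition}
An element $v$ of a finite set $A\subset\mathbb R^m$ is \emph{maximal} if no $z\in A\setminus\{v\}$ satisfies $v\preceq z$. It is \emph{weakly maximal} if no $z\in A$ satisfies $v\prec z$. The set of maximal elements is denoted by $\Max A$.
\end{definition}

Since $A$ is finite, each of its elements lies below a maximal one.

The Gerstewitz function $\Theta(z):=\min\{t\in\mathbb R:z\preceq te\}$ is sublinear, monotone and Lipschitz continuous, and it satisfies
\[
\Theta(z)\le t\iff z\preceq te,\qquad \Theta(z)<0\iff z\prec0;
\]
see \cite[Section 5.2]{KTZ}. We use the Euclidean norm $\|\cdot\|$ on $\mathbb R^n$ and the norm
\[
\|z\|_e:=\max\{\Theta(z),\Theta(-z)\}
\]
on $\mathbb R^m$. Thus $|\Theta(z)|\le\|z\|_e$ and $z\preceq\|z\|_e\,e$. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, this is the maximum norm. The induced norms of linear and bilinear maps into $\mathbb R^m$, such as $f_i'(x)$ and $f_i''(x)$, are also written $\|\cdot\|_e$.

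\section{Optimality Conditions}\label{s3}

Let $I(x)$ and $I_w(x)$ be the sets of indices $i$ for which $f_i(x)$ is maximal and weakly maximal in $F_U(x)$, respectively. The continuous functions
\[
\sigma_i(x):=\min_{j\in[N]}\Theta\big(f_i(x)-f_j(x)\big)\le0
\]
satisfy $I_w(x)=\{i:\sigma_i(x)=0\}$.

\begin{definition}[\cite{BQT,G}]
For $v\in\Max F_U(x)$, call $\{i:f_i(x)=v\}$ a \emph{class} at $x$, and let $\omega(x)$ be the number of classes. The \emph{partition set} $P_x$ consists of the sets formed by choosing one index from each class. A point $\bar x$ is \emph{regular} if $I(\bar x)=I_w(\bar x)$ and $\omega$ is constant near $\bar x$.
\end{definition}

We say that $x$ \emph{has no ties} if every class at $x$ is a singleton.

\begin{definition}
For $J\subseteq[N]$, a point $x$ is \emph{$J$-critical} if
\[
\max_{i\in J}\Theta\big(f_i'(x)u\big)\ge0\quad\text{for all }u\in\mathbb R^n.
\]
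It is \emph{stationary} if it is $J$-critical for some $J\in P_x$, and \emph{upper stationary} if it is $I_w(x)$-critical.
\end{definition}

The point $x$ is $J$-critical exactly when the subspace $\{(f_i'(x)u)_{i\in J}:u\in\mathbb R^n\}$ misses $-\operatorname{int}K^J$. By separation, this means that a nonzero element of the dual cone of $K^J$ annihilates the subspace. Hence our stationarity is that of \cite[Definition 3.4]{G}.

Stationarity implies upper stationarity. The two agree at a regular point without ties, where $P_x=\{I_w(x)\}$. In general, stationarity is not necessary for optimality (Example \ref{ex1}), but upper stationarity is.

\begin{proposition}
Every locally weakly robust efficient point is upper stationary.
\end{proposition}

\begin{proof}
Suppose that $f_i'(x)u\prec0$ for all $i\in I_w(x)$. For these $i$ and small $t>0$, we have $f_i(x+tu)\prec f_i(x)$. Any other $i$ has $f_i(x)\prec f_j(x)$ for some $j$, and hence $f_i(x+tu)\prec f_j(x)$ for small $t$. Thus $F_U(x+tu)\subseteq F_U(x)-\operatorname{int}K$.
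\end{proof}

The next lemma is essentially contained in \cite[Section 4]{BQT}. We include its proof.

\begin{lemma}\label{reg}
Let $\bar x$ be regular and let $x$ be sufficiently close to $\bar x$. Then $P_x\subseteq P_{\bar x}$. Moreover, each class $C$ at $\bar x$ contains an index $j$ such that, for every $i\in C$, the only element of $\Max F_U(x)$ above $f_i(x)$ is $f_j(x)$.
\end{lemma}

\begin{proof}
If $i\in C$ and $l\notin C$, then $f_i(\bar x)\not\preceq f_l(\bar x)$. This persists at $x$ because $K$ is closed. Hence a maximal element above $f_i(x)$ is attained only by indices in $C$. So each class at $\bar x$ contains a class at $x$. Since $\omega(x)=\omega(\bar x)$, each contains exactly one, and there are no other classes at $x$.
\end{proof}

\section{Quasi-Newton Method and Its Convergence Analysis}\label{s4}

At the iterate $x_k$, the Hessian $f_i''(x_k)$ is approximated by a symmetric bilinear map $B_k^i$. As in \cite{G}, these maps are assumed to be $K$-positive definite, that is, $0\prec B_k^i[u,u]$ for $u\ne0$. They come from the BFGS formula in \cite{G}, but our proofs apply to any update.

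For each $i$, let $r_k^i$ minimize $\Theta(f_i(x_k)-v)$ over $v\in\Max F_U(x_k)$, and put
\[
q_k^i(p):=f_i(x_k)-r_k^i+f_i'(x_k)p+\tfrac12B_k^i[p,p].
\]
Every outcome lies below a maximal one and $\Theta$ is monotone. Therefore
\begin{equation}\label{offset}
\Theta\big(q_k^i(0)\big)=\sigma_i(x_k)\le0 .
\end{equation}
In particular, $f_i(x_k)\preceq r_k^i$, with equality if $i\in I(x_k)$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 0] Fix $x_0\in\mathbb R^n$, $\gamma\in(0,1)$ and the maps $B_0^i$. Put $k:=0$.
\item[Step 1] Select $J_k$ by one of the following rules, the same at every iteration:
\[
\text{(P)}\quad J_k\in P_{x_k},\qquad\qquad\text{(A)}\quad J_k=[N].
\]
\item[Step 2] Let $p_k$ minimize $\max_{i\in J_k}\Theta(q_k^i(p))$ over $p\in\mathbb R^n$, and let $\phi_k$ be the minimum.
\item[Step 3] Stop if $p_k=0$.
\item[Step 4] Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with
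\begin{equation}\label{armijo}
f_i(x_k+\tau p_k)\preceq r_k^i+\gamma\tau\,q_k^i(p_k)\quad\text{for all }i\in J_k.
\end{equation}
\item[Step 5] Put $x_{k+1}:=x_k+\tau_kp_k$, form the maps $B_{k+1}^i$, increase $k$ and return to Step 1.
\end{description}
\medskip

Under rule (P) we have $r_k^i=f_i(x_k)$ for $i\in J_k$. The method of \cite{G} is rule (P) with $J_k$ chosen to make $\phi_k$ least; we allow any choice. Rule (A) is the variant with all scenarios.

The objective in Step 2 is continuous and coercive, so $p_k$ exists. Call $i\in J_k$ \emph{active} if $\Theta(q_k^i(p_k))=\phi_k$. The first-order condition for Step 2 reads as follows.

\begin{lemma}\label{key}
For every $u\in\mathbb R^n$, there is an active index $i$ such that
\begin{equation}\label{vi}
\phi_k\le\Theta\big(q_k^i(p_k)+f_i'(x_k)u+B_k^i[p_k,u]\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z_i$ be the argument of $\Theta$ in \eqref{vi}. Then
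\[
q_k^i(p_k+tu)=(1-t)\,q_k^i(p_k)+tz_i+\tfrac12t^2B_k^i[u,u].
\]
Suppose that $\Theta(z_i)<\phi_k$ for all active $i$. For small $t>0$ we get $\Theta(q_k^i(p_k+tu))<\phi_k$ for all $i\in J_k$, by sublinearity if $i$ is active and by continuity otherwise. This contradicts the choice of $p_k$.
\end{proof}

If $p_k=0$, then the active indices lie in $I_w(x_k)$ by \eqref{offset}. So \eqref{vi} and sublinearity show that $x_k$ is stationary under (P) and upper stationary under (A). From now on, the sequence $\{x_k\}$ is infinite, and $\bar x$ is an accumulation point with the following property.
\begin{itemize}
\item[(B)] There are $a,b>0$ and a closed ball $\mathcal N$ centred at $\bar x$ such that
\[
a\|u\|^2e\preceq B_k^i[u,u]\preceq b\|u\|^2e\qquad(u\in\mathbb R^n,\ i\in J_k)
\]
whenever $x_k\in\mathcal N$.
\end{itemize}
By polarization, $\|B_k^i\|_e\le b$ for these $k$ and $i$.

Condition (B) is hypothesis (i) of \cite[Theorem 4.5]{G}, written for a general cone. It is not listed in \cite[Theorem 4.4]{G}. The proof given there treats the subproblem as depending continuously on $x$, and (B) is automatic if the approximations are continuous $K$-positive definite functions of $x$. Some control of this kind is needed even for $N=m=1$, since BFGS with Armijo steps can fail on nonconvex functions \cite{Dai}.

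Denote the error of the model by
\[
R_k^i(\tau):=f_i(x_k+\tau p_k)-r_k^i-q_k^i(\tau p_k).
\]

\begin{lemma}\label{step}
Assume \textup{(B)}. The following hold for all $k$ with $x_k\in\mathcal N$.
\begin{enumerate}[\upshape(i)]
\item $\phi_k\le-\frac a2\|p_k\|^2$, and $\Theta\big(q_k^i(0)+f_i'(x_k)p_k\big)\le-a\|p_k\|^2$ for all $i\in J_k$.
\item A number $\tau\in(0,1]$ satisfies \eqref{armijo} if $\|R_k^i(\tau)\|_e\le\frac a2(1-\gamma)\tau\|p_k\|^2$ for all $i\in J_k$.
\item $\tau_k\ge\tau_*$ for some $\tau_*>0$ independent of $k$.
\item If $\|x_k-\bar x\|+\|p_k\|$ is small enough, then all active indices lie in $I_w(\bar x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $u=-p_k$ in \eqref{vi}. The argument of $\Theta$ becomes
\[
q_k^i(0)-\tfrac12B_k^i[p_k,p_k]\preceq-\tfrac a2\|p_k\|^2e,
\]
which gives the first bound. The second follows because, for every $i\in J_k$,
\[
q_k^i(0)+f_i'(x_k)p_k=q_k^i(p_k)-\tfrac12B_k^i[p_k,p_k]\preceq\big(\phi_k-\tfrac a2\|p_k\|^2\big)e.
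\]

(ii) Since $q_k^i(0)\preceq0$ and $\tau^2\le\tau$, part (i) gives
\[
q_k^i(\tau p_k)\preceq\tau q_k^i(p_k)\preceq\gamma\tau q_k^i(p_k)-\tfrac a2(1-\gamma)\tau\|p_k\|^2e.
\]
Adding $r_k^i+R_k^i(\tau)$ yields \eqref{armijo}.

(iii) For an index $i\in J_k\cap I(x_k)$ we have $q_k^i(0)=0$, so (i) gives $a\|p_k\|\le\|f_i'(x_k)\|_e$. Hence the segments $[x_k,x_k+p_k]$ lie in a fixed compact set. By Taylor's formula and (B), $\|R_k^i(\tau)\|_e\le c\tau^2\|p_k\|^2$ with $c>0$ independent of $k$. By (ii), every $\tau\le\min\{1,a(1-\gamma)/(2c)\}$ is accepted.

(iv) By \eqref{offset} and (B), $\Theta(q_k^i(p_k))=\sigma_i(x_k)+O(\|p_k\|)$ uniformly for $i\in J_k$. Since $\max_{i\in J_k}\sigma_i(x_k)=0$, an active index has $\sigma_i(x_k)=O(\|p_k\|)$. By continuity, this excludes every $i$ with $\sigma_i(\bar x)<0$.
\end{proof}

For any single $k$, the bounds in (B) hold with constants depending on $k$. So the proof of (iii) also shows that Step 4 is always well defined.

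The hypothesis missing from \cite[Theorem 4.4]{G} is the following one.
\begin{itemize}
\item[(C)] $(x_k,x_{k+1})\to(\bar x,\bar x)$ along some subsequence.
\end{itemize}
By Lemma \ref{step}(iii), $p_k\to0$ along such a subsequence. Clearly (C) holds if $x_{k+1}-x_k\to0$. It also follows from the descent inequality asserted in \cite{G}, which is
\begin{equation}\label{descent}
V(x_{k+1})\le V(x_k)+\gamma\tau_k\phi_k,\qquad\text{where } V:=\max_{i\in[N]}\Theta\circ f_i .
\end{equation}

\begin{lemma}\label{close}
Assume \textup{(B)}. Under rule \textup{(A)}, condition \textup{(C)} always holds. Under rule \textup{(P)}, it holds if \eqref{descent} is true for all large $k$, or if one index $i$ belongs to $J_k$ for all large $k$.
\end{lemma}

\begin{proof}
By \eqref{armijo}, $\Theta(f_i(x_{k+1}))\le\Theta(r_k^i)+\gamma\tau_k\phi_k$ for $i\in J_k$. Under (A) this gives \eqref{descent}. In the last case it gives \eqref{descent} with $V$ replaced by $\Theta\circ f_i$.

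Since $\phi_k\le0$, in every case $V(x_k)$ is eventually nonincreasing. It has the accumulation point $V(\bar x)$, so it converges, and $\tau_k\phi_k\to0$. Along a subsequence with $x_k\to\bar x$, Lemma \ref{step}(i) gives $\|x_{k+1}-x_k\|^2\le2\tau_k|\phi_k|/a\to0$.
\end{proof}

\begin{theorem}[Global convergence]\label{global}
Let $\bar x$ be an accumulation point of a sequence generated by Algorithm 1, and assume \textup{(B)}.
\begin{enumerate}[\upshape(i)]
\item Under rule \textup{(P)}, if $\bar x$ is regular and \textup{(C)} holds, then $\bar x$ is stationary.
\item Under rule \textup{(A)}, the point $\bar x$ is upper stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases (C) holds. So there is a subsequence along which $x_k\to\bar x$, $p_k\to0$, and $J_k$ is a fixed set $J$. Fix $u\in\mathbb R^n$. By \eqref{vi} and sublinearity, each $k$ has an active index $i$ with
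\[
\Theta\big(f_i'(x_k)u+B_k^i[p_k,u]\big)\ge0 .
\]
One $i\in J$ occurs infinitely often along the subsequence, and in the limit $\Theta(f_i'(\bar x)u)\ge0$. In case (i), $J\in P_{\bar x}$ by Lemma \ref{reg}. In case (ii), $i\in I_w(\bar x)$ by Lemma \ref{step}(iv).
\end{proof}

For the rate, we measure the accuracy of the approximations by
\[
\varepsilon:=\limsup_{k\to\infty,\ x_k\in\mathcal N}\ \max_{i\in J_k}\frac{\big\|(f_i''(x_k)-B_k^i)[p_k,\cdot\,]\big\|_e}{\|p_k\|}.
\]
The Dennis--Mor\'e condition is $\varepsilon=0$.

\begin{theorem}[Superlinear convergence]\label{local}
Let $\bar x$ be a regular accumulation point of a sequence generated by Algorithm 1. Assume \textup{(B)} and one of the following.
\begin{enumerate}[\upshape(i)]
\item Rule \textup{(P)} is used, $\varepsilon<a(1-\gamma)$, condition \textup{(C)} holds, and $J_k$ is the same for all large $k$ with $x_k\in\mathcal N$.
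\item Rule \textup{(A)} is used and $\varepsilon<a\min\{1-\gamma,\frac12\}$.
\end{enumerate}
Then $\tau_k=1$ for all large $k$, and $\|x_k-\bar x\|=O(\theta^k)$ for some $\theta<1$. If $\varepsilon=0$, then
\[
\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|).
\]
\end{theorem}

If $\bar x$ has no ties, then by Lemma \ref{reg} the condition on $J_k$ in (i) is automatic after shrinking $\mathcal N$.

\begin{proof}
Put
\[
\eta_k:=\max_{i\in J_k}\ \max_{0\le t\le1}\frac{\big\|(f_i''(x_k+tp_k)-B_k^i)[p_k,\cdot\,]\big\|_e}{\|p_k\|},\qquad \rho_k:=\frac{\|p_{k+1}\|}{\|p_k\|}.
\]
Taylor's formula with integral remainder gives, for $i\in J_k$,
\begin{equation}\label{taylor}
\begin{gathered}
\|R_k^i(1)\|_e\le\tfrac12\eta_k\|p_k\|^2,\\
\big\|f_i'(x_k+p_k)-f_i'(x_k)-B_k^i[p_k,\cdot\,]\big\|_e\le\eta_k\|p_k\|.
\end{gathered}
\end{equation}
Fix $\eta>\varepsilon$ satisfying the strict bound assumed for $\varepsilon$. Call $k$ \emph{good} if $k\ge k_0$ and $\|x_k-\bar x\|+\|p_k\|<\delta$. We take $k_0$ so large and $\delta$ so small that, for every good $k$, we have $\eta_k\le\eta$ and $J_{k+1}=J_k$, Lemma \ref{step}(iv) applies, and both $x_k$ and $x_{k+1}$ lie in $\mathcal N$ and in the neighbourhood of Lemma \ref{reg}.

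\emph{A good step contracts.} Let $k$ be good. By \eqref{taylor} and Lemma \ref{step}(ii), $\tau_k=1$. Take $u=p_{k+1}$ in Lemma \ref{key}, and let $i$ be the resulting active index. There is $j\in J_k$ with
\[
r_{k+1}^i=f_j(x_{k+1})\quad\text{and}\quad r_k^j=r_k^i .
\]
Indeed, under (P) we take $j=i$. Under (A), the index $i$ lies in $I_w(\bar x)=I(\bar x)$. Lemma \ref{reg} at $x_{k+1}$ then supplies $j$ in the same class at $\bar x$ as $i$, and Lemma \ref{reg} at $x_k$ gives the second equality. The two equalities imply
\[
q_k^i(p_k)=q_k^j(p_k)+q_{k+1}^i(0)+R_k^j(1)-R_k^i(1).
\]
Insert this into \eqref{vi}, and put $E:=\|R_k^j(1)-R_k^i(1)\|_e$. By \eqref{taylor} and Lemma \ref{step}(i) at iteration $k+1$,
\begin{align*}
\phi_k&\le\Theta\big(q_k^j(p_k)\big)+\Theta\big(q_{k+1}^i(0)+f_i'(x_{k+1})p_{k+1}\big)+\eta_k\|p_k\|\|p_{k+1}\|+E\\
&\le\phi_k-a\|p_{k+1}\|^2+\eta_k\|p_k\|\|p_{k+1}\|+E .
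\end{align*}
Under (P) we have $E=0$. Under (A) we have $E\le\eta_k\|p_k\|^2$, so $a\rho_k^2\le\eta_k(1+\rho_k)$, and $\eta_k<a/2$ forces $\rho_k<1$. Therefore
\begin{equation}\label{ratio}
\rho_k\le\eta_k/a\ \text{ under (P)},\qquad \rho_k\le\sqrt{2\eta_k/a}\ \text{ under (A)}.
\end{equation}
In either case $\rho_k\le\theta$ for a constant $\theta\in(0,1)$.

\emph{All late steps are good.} Put $D_k:=\|x_k-\bar x\|+\|p_k\|/(1-\theta)$. If $k\ge k_0$ and $D_k<\delta$, then $k$ is good and
\[
D_{k+1}\le\|x_k-\bar x\|+\|p_k\|+\frac{\theta\|p_k\|}{1-\theta}=D_k .
\]
Condition (C), which holds under (A) by Lemma \ref{close}, gives $\liminf D_k=0$. Hence all large $k$ are good and $D_k\to0$. Summing the steps, we obtain
\[
\|x_k-\bar x\|\le\frac{\|p_k\|}{1-\theta}=O(\theta^k)\quad\text{for large }k.
\]
If $\varepsilon=0$, then $\eta_k\to0$, and so $\rho_k\to0$ by \eqref{ratio}. The last assertion now follows from
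\[
\|x_{k+1}-\bar x\|\le\frac{\rho_k\|p_k\|}{1-\theta}\le\frac{\rho_k}{1-\theta}\big(\|x_{k+1}-\bar x\|+\|x_k-\bar x\|\big).\qedhere
\]
\end{proof}

\begin{remark}
The statement of \cite[Theorem 4.5]{G} has one fixed tolerance, but its proof lets the tolerance become arbitrarily small. This corresponds to our hypothesis $\varepsilon=0$. We do not claim a superlinear rate from a fixed tolerance for general $C^2$ data.

For BFGS with smoother data, a fixed tolerance does suffice. Byrd and Nocedal \cite[Theorem 3.2]{BN} prove the following. Let $H_k$ be generated by the BFGS formula from a positive definite matrix and pairs $(s_k,y_k)$ with $s_k^\top y_k>0$. If $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$ for a symmetric positive definite $G$, then $\|(H_k-G)s_k\|/\|s_k\|\to0$.

Suppose that the components of the $B_k^i$ are positive definite BFGS matrices, and that the Hessians of the components of the $f_i$ are positive definite and Lipschitz continuous near $\bar x$. The bound $O(\theta^k)$ in Theorem \ref{local} makes the series converge, with $G$ the corresponding Hessian at $\bar x$. So $\varepsilon=0$ then follows from the other hypotheses of that theorem.
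\end{remark}

\section{Numerical Illustration}\label{s5}

In both examples the iterates can be computed exactly. We take $K=\mathbb R^m_+$, $e=(1,\dots,1)^\top$, any $\gamma\in(0,1)$, and identity matrices as the initial approximations. Every objective has the identity as its Hessian, so BFGS leaves the approximations unchanged. The models are therefore exact, and unit steps are accepted. Hypotheses (i)--(iv) of \cite[Theorem 4.5]{G} hold with $a=b=1$ and tolerance $1-\gamma$. Our conditions (B) and $\varepsilon=0$ hold as well.

\begin{example}[Cycling]\label{ex1}
Let $n=m=1$, $U=\{-1,1\}$ and
\[
F(x,\xi)=\tfrac12(x-\xi)^2 .
\]
Every point is regular because $m=1$. At $x=\pm1$ the only maximal scenario is $\xi=-x$, and rule (P) moves to its minimizer $-x$. From $x_0=1$, the method of \cite{G} therefore generates
\[
x_k=(-1)^k .
\]
At both accumulation points the maximal scenario has derivative $\pm2$, so neither point is stationary. This refutes \cite[Theorems 4.4 and 4.5]{G}. It also shows that (C) cannot be dropped from Theorem \ref{global}(i) or Theorem \ref{local}(i). Repeating the objective $m$ times gives the same example for any $m$.

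In fact, this problem has no stationary point at all, since a maximal scenario at any $x$ satisfies $|x-\xi|\ge1$. Yet $x=0$, where the two scenarios tie, is weakly robust efficient. Thus no method with bounded iterates can satisfy the conclusion of \cite[Theorem 4.4]{G} here, and an unconditional theorem must change the notion of stationarity at ties. Rule (A) goes from $x_0=1$ to $x_1=0$ and stops.
\end{example}

\begin{example}[Linear convergence]\label{ex2}
Let $n=m=2$, $U=\{(2,1)^\top,(2,-1)^\top\}$ and
\[
F(x,\xi)=\tfrac12\big(\|x\|^2,\ \|x-\xi\|^2\big)^\top .
\]
The two outcomes are always comparable, so $\omega\equiv1$. They coincide at $0$, so $0$ is regular. It is stationary because the first objective has zero gradient there.

Let $x=t\xi$ with $\xi\in U$ and $0<t\le1$, and let $\xi'$ be the other scenario. Then $\xi'$ is the only maximal scenario. With $y=x+p$, Step 2 under rule (P) minimizes
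\[
\tfrac12\|y\|^2-\tfrac12\|x\|^2+\max\{0,\ (x-y)^\top\xi'\}.
\]
At $y=\frac35t\xi'$ we have $(x-y)^\top\xi'=0$. The subdifferential there is $\{y-\lambda\xi':0\le\lambda\le1\}$, which contains $0$. So this $y$ is the next iterate, and $x$ is not stationary. From $x_0=(2,1)^\top$, the selected scenario alternates and
\[
\|x_k\|=\sqrt5\,(3/5)^k .
\]
The whole sequence converges to a regular stationary point, but only linearly. Hence the condition on $J_k$ cannot be dropped from Theorem \ref{local}(i). Rule (A) goes from the same $x_0$ to $x_1=(\frac32,0)^\top$ and stops.
\end{example}

\section{Conclusion}\label{s6}

The convergence theorems of \cite{G} fail because the step ignores the scenarios that were not selected. Theorems \ref{global} and \ref{local} give conditions under which their conclusions hold for the original method. They also show that the conditions on the iterates disappear when all scenarios are kept and upper stationarity is used. Descent, stationarity and the rate all come from the single inequality \eqref{vi}.

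Two questions are left open:
\begin{itemize}
\item whether rule (A), or a modification of it, converges superlinearly at nonregular points;
\item whether a safeguarded BFGS update, such as that of \cite{PS}, allows (B) to be removed.
\end{itemize}

\end{document}
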